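# A Log-Star Minimax Rate for Instrumental Variables Estimation with Many Weak, Collinear and Some Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a causal effect can be estimated from $L$ weak and correlated instruments when an unknown fixed fraction of them is invalid and the direct effects may be arbitrarily small. The model is linear, with fixed instruments, a bounded causal effect, normal reduced-form errors of known covariance, and a given strength $F\ge1$ per instrument. If the population Lasso criterion has a sharp minimum at the true parameters, we construct an estimator with error $O(F^{-1/2}e^{-c\log^*L})$, where $\log^*L$ counts the logarithms needed to bring $L$ down to one. It is consistent for fixed $F$, also with more instruments than observations. This very slow rate is close to the best possible. For a family of collinear designs, including full-rank designs with condition number $O(\log L)$, the minimax error is $F^{-1/2}\exp\{-(\log^*L)^{1+o(1)}\}$. The Lasso condition cannot be replaced by the majority rule. We construct full-rank designs in which $15/16$ of the instruments are valid and every oracle concentration parameter is of order $FL$, but the minimax error stays of order $F^{-1/2}$ as $L$ grows.

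**Key Words:** causal inference, correlated instruments, invalid instruments, Lasso, many weak instruments, minimax estimation

## 1 Introduction

An instrumental variable identifies the causal effect of an exposure if it predicts the exposure and is related to the outcome through no other route. In Mendelian randomisation the instruments are genetic markers. There are many of them, each explains little of the exposure, neighbouring markers are correlated, and some affect the outcome directly and are therefore invalid.

Kang, Zhang, Cai and Small (2016) proposed the Lasso for the case where it is not known which instruments are invalid. Windmeijer, Farbmacher, Davies and Davey Smith (2017), WFDD from now on, showed that it can fail when the invalid instruments are relatively strong. They also showed that a median estimator is consistent whenever a majority of the instruments is valid, for any strengths and any nonsingular correlation matrix. Their theory keeps the number of instruments $L$ fixed and leaves many weak instruments aside. Their simulations (Section 7.2 and Appendix A.2) show that correlation makes the problem harder even when the concentration parameter and the signal to noise ratio are held constant.

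This leaves a basic question. When all instruments are valid, their number can make up for their weakness, as the effect is consistently estimable with bounded strength per instrument (Bekker, 1994). Is this still so when a fixed fraction is invalid, and how does the answer depend on the correlations?

Later work answers other parts of the problem. Guo et al. (2018) and Windmeijer et al. (2021) replace the majority rule by a plurality rule, and Guo (2023) gives confidence intervals that allow for selection errors. These methods rely on individually strong instruments. Lin et al. (2024) allow many weak instruments, with $L$ below the sample size and direct effects large enough to be selected. Kolesár et al. (2015) require direct effects that are uncorrelated with instrument strength.

The closest minimax result is that of Kotekal and Gao (2024) for a normal location model with shifted means. Applied to orthonormal instruments of equal and known strength $F$, with a fixed invalid fraction below one half, it gives the rate $(F\log L)^{-1/2}$. Logarithmic rates also arise for sums of non-smooth functions of normal means (Lepski et al., 1999; Cai and Low, 2011). These results treat one coordinate at a time. With collinear instruments the reduced-form coefficients cannot be estimated one at a time at a bounded noise level, and may not be identified.

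We work with fixed instruments, a bounded effect and normal errors of known covariance, and obtain three results.

1. If the population Lasso criterion has a sharp minimum at the truth, the effect can be estimated with error $O(F^{-1/2}e^{-c\log^*L})$, see Theorem 1. No rank condition is needed, and no lower bound on the direct effects.
2. If each instrument is close to a diffuse linear combination of the others, the minimax error is at least of order $F^{-1/2}(\log^*L)^{-C\log^*L}$, provided the first-stage coefficients have mean square $O(F)$, see Theorem 2. Corollary 1 gives designs to which both bounds apply. For fixed $F$ their minimax error tends to zero, but more slowly than $1/\log\log\cdots\log L$ for any fixed number of logarithms.
3. The majority rule does not give uniform consistency for fixed $F$, even if the instruments have full rank and every oracle model is well identified, see Theorem 3.

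Many weak instruments therefore reverse the comparison in WFDD. Identification by the Lasso carries over from strong to weak instruments, whereas identification by counting valid instruments need not.

Section 2 gives the model and the Lasso condition. Section 3 constructs the estimator, Section 4 gives the lower bound and Section 5 treats the majority rule. Section 6 concludes. The proofs for Sections 4 and 5 are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $l_1$-norm and $\|\cdot\|_0$ for the number of non-zero elements. $P_X$ projects onto the column space of $X$, $M_X=I-P_X$, and $\iota$ is a vector of ones. Sets used as subscripts select elements, rows or columns. The $N(0,\sigma^2)$ density is $\phi_\sigma$. With $e_0=1$ and $e_{k+1}=\exp(e_k)$, we define $\log^*x=\min\{k:e_k\ge x\}$. Positive constants $c$ and $C$ may change from line to line, and never depend on $n$, $L$ or $F$.

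## 2 Model and Lasso Estimator

Let $y$ and $d$ be the $n$-vectors of outcomes and exposures, and let $Z$ be the $n\times L$ matrix of instruments, of any rank. The model is

$$y=d\beta+Z\alpha+\varepsilon,\qquad d=Z\gamma+v, \tag{1}$$

with reduced form $y=Z\Gamma+u$, where $\Gamma=\beta\gamma+\alpha$. The set of invalid instruments is $A=\{j:\alpha_j\ne0\}$. Let $\mu=\|Z\gamma\|$.

**Assumption 1** *$Z$ is fixed and $\|Z\|\le1$. The pairs $(u_i,v_i)$ are independent $N(0,\Omega)$, with $\Omega$ known and positive definite. Further, $|\beta|\le1$ and $\mu^2=FL$ for a given $F\ge1$.*

The bound on $\|Z\|$ is a choice of units. $F$ is proportional to the concentration parameter per instrument, so fixed $F$ and $L\to\infty$ is a many weak instruments sequence. All constants may depend on $\Omega$.

The population Lasso criterion, in the square-root form of Belloni et al. (2011), is

$$\mathcal L(a,b)=L^{-1/2}\|a\|_1+\kappa\|Z(\Gamma-b\gamma-a)\|.$$

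**Assumption 2** *For a given $\kappa\ge1$ and all $a\in\mathbb R^L$, $b\in\mathbb R$,*

$$\|a-\alpha\|+\mu|b-\beta|\le\kappa\{\mathcal L(a,b)-\mathcal L(\alpha,\beta)\}. \tag{2}$$

This says that the Lasso would recover the parameters stably in the absence of noise. It remains true when $\kappa$ is increased, and it follows from a restricted isometry condition, see Appendix A.2. The next proposition shows that it excludes, with a margin, the failure described in Proposition 2 of WFDD. Let

$$\Delta=\|\gamma_{A^c}\|_1-|\gamma_A'\operatorname{sgn}(\alpha_A)|.$$

**Proposition 1** *Let Assumption 1 hold.*

*(i) Assumption 2 implies $\Delta\ge\sqrt L\|\gamma\|/\kappa$ and $\|M_{Z_A}Z\gamma\|\ge\mu/\kappa^2$.*

*(ii) If $Z'Z\succeq\lambda^2I$ and $\Delta\ge c_0\sqrt L\|\gamma\|$, with $\lambda,c_0>0$, then Assumption 2 holds with $\kappa=\max(2/c_0,2/\lambda)$.*

**Proof.** (i) For small $|t|$,

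$$\|\alpha-t\gamma\|_1-\|\alpha\|_1=|t|\,\|\gamma_{A^c}\|_1-t\gamma_A'\operatorname{sgn}(\alpha_A).$$

The first claim follows from (2) at $(\alpha-t\gamma,\beta+t)$, using both signs of $t$. Next let $h$ be supported on $A$. Apply (2) at $(\alpha+th,\beta+t)$ and $(\alpha-th,\beta-t)$ for small $t$, and add. The $l_1$ terms cancel, leaving $\mu\le\kappa^2\|Z(\gamma+h)\|$.

(ii) Write $t=b-\beta$ and $a=\alpha-t\gamma-h$. By convexity, $\|\alpha-t\gamma\|_1\ge\|\alpha\|_1+|t|\Delta$. The term in braces in (2) is therefore at least $c_0|t|\|\gamma\|+(\kappa\lambda-1)\|h\|$. The left side is at most $2|t|\|\gamma\|+\|h\|$. ∎

By (i), the oracle that knows $A$ has a concentration parameter of order $FL$.

The Lasso estimator $(\tilde\alpha,\tilde\beta)$ minimises $L^{-1/2}\|a\|_1+\kappa\|P_Z(y-db-Za)\|$ over $a$ and $|b|\le1$. This criterion differs from $\mathcal L$ by at most $\kappa U$, where $U=\|P_Zu\|+\|P_Zv\|$. Hence, under Assumption 2,

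$$\|\tilde\alpha-\alpha\|+\mu|\tilde\beta-\beta|\le2\kappa^2U. \tag{3}$$

As $EU^2\le CL$, we have $E|\tilde\beta-\beta|\le CF^{-1/2}$. This bound does not improve with $L$. We compare it with the minimax error

$$\mathcal R(Z,F,\kappa,\nu)=\inf_{\hat\beta}\sup E|\hat\beta-\beta|,$$

where the supremum is over all $(\beta,\alpha,\gamma)$ that satisfy Assumptions 1 and 2 and have $\|\alpha\|_0\le\nu L$.

## 3 A Consistent Estimator when the Lasso Identifies the Effect

**Theorem 1** *Under Assumptions 1 and 2 there is an estimator, depending only on the data and $(\Omega,F,\kappa)$, such that*

$$E|\hat\beta-\beta|\le CF^{-1/2}\exp(-c\log^*L).$$

*The constants depend only on $\kappa$ and $\Omega$.*

The estimator follows the Lasso path of the unobserved means $Z\Gamma$ and $Z\gamma$. We never see the iterates. We instead maintain a very noisy version of each iterate, in which the noise is exactly normal. One number is finally read off by averaging over the $L$ coordinates.

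Call $X$ a *$\sigma$-observation* of a possibly random vector $w$ if it has the distribution of $w+\sigma\xi$, with $\xi\sim N(0,I)$ independent of $w$. We use two standard operations.

- *Topping up.* Normal noise with known covariance $\Sigma\preceq\sigma^2I$ can be raised to covariance $\sigma^2I$ by adding independent noise.
- *Splitting.* Draw independent standard normal vectors $\xi_1,\dots,\xi_K$, with average $\bar\xi$. The vectors $X+\sigma\sqrt K(\xi_k-\bar\xi)$ are $\sigma\sqrt K$-observations of $w$ with independent noises.

The next lemma adds a nonlinear operation. It uses the deconvolving kernels of Stefanski and Carroll (1990). Lou et al. (2024) use signed kernels to transform one statistical model approximately into another. Here the approximation error is placed entirely in the signal. The noise remains exactly normal, which is what allows the operation to be repeated.

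**Lemma 1** *Let $\sigma\ge1$, $0<\delta\le1$ and $T=\exp(C_*\sigma^2/\delta^2)$, for a large absolute constant $C_*$.*

*(i) Let $g:\mathbb R\to[-1,1]$ be 1-Lipschitz. There is a Markov kernel that, for every $x\in\mathbb R$, transforms a $\sigma$-observation of $x$ into a $T^2$-observation of a random variable $V$ with $E\{V-g(x)\}^2\le C\delta^2$.*

*(ii) There is a $T$-Lipschitz function $\psi$ with $\big|E\psi(x+\sigma\xi)-|x|\big|\le C\delta$ for every $x$.*

**Proof.** Fix an even Schwartz probability density $k$ whose Fourier transform $\hat k$ is supported on $[-1,1]$, and let $\zeta$ have this density. Let $\tilde k$ have Fourier transform $\hat k(\delta t)e^{\sigma^2t^2/2}$. Then $\int\tilde k=1$, and $\tilde k*\phi_\sigma$ is the density of $\delta\zeta$. The integral $\int|\tilde k|$ is bounded by a constant times the $L^2$-norms of this transform and its derivative. We can thus choose $C_*$ such that $\int|\tilde k|\le T$ and $T\ge\max(200,1/\delta)$. The function $\psi=\tilde k*|\cdot|$ proves (ii).

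For (i), let $z$ be the observed value, and let $m_z$ be the image under $g$ of the signed measure $\tilde k(w-z)\,dw$. It is supported on $[-1,1]$, and has mass one and total variation at most $T$. Its average over $z=x+\sigma\xi$ is the law of $g(x+\delta\zeta)$. Put $R=T^2$, $p=\delta^2/R^2$ and

$$q_z(r)=(1-p)\int\phi_R(r-w)\,m_z(dw)+\frac p2\{\phi_R(r-R)+\phi_R(r+R)\}.$$

This function integrates to one. To see that it is non-negative, put $t=|r|/R^2$, so that

$$\frac{q_z(r)}{\phi_R(r)}=(1-p)\int\exp\Big(\frac{wr}{R^2}-\frac{w^2}{2R^2}\Big)m_z(dw)+pe^{-1/2}\cosh(Rt).$$

If $t\le1/(4T)$, the integrand is within $1/T$ of one, so the integral is non-negative. If $t>1/(4T)$, the right side is at least $-Te^t+pe^{Rt}/4$. This is non-negative because

$$(R-1)t\ge\frac{T^2-1}{4T}\ge\log(4T^7)\ge\log(4T/p).$$

The kernel draws its output from $q_z$. Averaging over $z$ shows that the output is an $R$-observation of $V$, where $V=g(x+\delta\zeta)$ with probability $1-p$ and $V=\pm R$ otherwise. Finally, $E\{V-g(x)\}^2\le\delta^2E\zeta^2+p(R+1)^2\le C\delta^2$. ∎

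**Proof of Theorem 1.** Use orthonormal coordinates for the column space of $Z$, so that we may assume $n\le L$.

*Step 1. Starting values.* Split $(y,d)$ into two independent copies with error covariance $2\Omega$, and compute $(\tilde\alpha,\tilde\beta)$ from the first. By (3) and normal concentration there is a constant $C_0\ge2\kappa^3$ such that, with probability at least $1-e^{-L}$,

$$\|\tilde\alpha-\alpha\|+\mu|\tilde\beta-\beta|\le C_0\sqrt L. \tag{4}$$

Our estimator will lie in the interval $\mathcal I=[\tilde\beta-C_0F^{-1/2},\tilde\beta+C_0F^{-1/2}]$. By (3) and the Cauchy–Schwarz inequality, failure of (4) contributes at most $CF^{-1/2}e^{-L/2}$ to its error. We now condition on the first copy and assume (4), so that $\beta\in\mathcal I$.

*Step 2. The path without noise.* Let $N=\lceil2\kappa C_0\rceil$ and $K=qN$, with the integer $q\ge1$ chosen in Step 4. For $b\in\mathcal I$, put $\theta_b=Z(\Gamma-b\gamma)$, $a_0(b)=\tilde\alpha$ and

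$$w_k(b)=(I-Z'Z)a_{k-1}(b)+Z'\theta_b,\qquad a_k(b)=w_k(b)-g_k(w_k(b)). \tag{5}$$

Here $g_k$ truncates each coordinate to $[-2^{-i},2^{-i}]$ during block $i=0,\dots,q-1$ of $N$ consecutive steps. This is iterative soft thresholding with a decreasing penalty. Geometric convergence of such schemes is known (Xiao and Zhang, 2013; Roulet et al., 2020), and we give the short argument needed here.

Take $b=\beta$, so that $\theta_b=Z\alpha$. Suppose block $i$ starts within distance $D=C_02^{-i}\sqrt L$ of $\alpha$. Each step in the block is a proximal gradient step for

$$f(a)=\tfrac12\|Z(\alpha-a)\|^2+2^{-i}\|a\|_1.$$

By Beck and Teboulle (2009, Lemma 2.3), for every $a$,

$$f(a_k)-f(a)\le\tfrac12\big(\|a_{k-1}-a\|^2-\|a_k-a\|^2\big).$$

Taking $a=a_{k-1}$ shows that $f(a_k)$ does not increase. Taking $a=\alpha$ and summing shows that $f(a_k)-f(\alpha)\le D^2/(2N)$ at the end of the block. Divide by $2^{-i}\sqrt L=D/C_0$ and use $\kappa x\le C_0x^2/(2D)+\kappa^2D/(2C_0)$. This gives

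$$\mathcal L(a_k,\beta)-\mathcal L(\alpha,\beta)\le\frac{C_0D}{2N}+\frac{\kappa^2D}{2C_0}\le\frac D{2\kappa}.$$

By (2), the next block starts within $D/2$ of $\alpha$.

Let $W(b)=\mathcal L(a_K(b),b)$. The map from $a_{k-1}$ to $a_k$ is 1-Lipschitz, so $\|a_K(b)-a_K(\beta)\|\le K\mu|b-\beta|$. Together with (2), this gives

$$\frac{\mu|b-\beta|}{\kappa}\le W(b)-\mathcal L(\alpha,\beta)\le C_02^{-q}\sqrt L+3\kappa K\mu|b-\beta|. \tag{6}$$

*Step 3. The path with noise.* Let $\delta=2^{-q}/K$. Split the second copy of $y-bd$ into $K+1$ independent observations $X_1,\dots,X_{K+1}$ of $\theta_b$, each with known noise variance at most $CK$. From $X_1,\dots,X_k$ we construct a $\sigma_k$-observation $\hat a_k$ of a random vector $a_k^*$ such that

$$\{E\|a_k^*-a_k(b)\|^2\}^{1/2}\le Ck\delta^2\sqrt L. \tag{7}$$

Start with $\hat a_0=\tilde\alpha$ and $\sigma_0=0$. Given $\hat a_{k-1}$, form $(I-Z'Z)\hat a_{k-1}+Z'X_k$, top it up and split it in two. This gives two $\sigma$-observations, with independent noises, of

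$$w^*=(I-Z'Z)a_{k-1}^*+Z'\theta_b,\qquad\text{where }\sigma^2=2(\sigma_{k-1}^2+CK).$$

Apply Lemma 1(i) independently to each coordinate of the second observation, with function $g_k$ and accuracy $\delta^2$. Subtract the result from the first. We obtain a $\sigma_k$-observation of $a_k^*=w^*-V$, where $E\|V-g_k(w^*)\|^2\le C\delta^4L$ and

$$\sigma_k\le\exp\{C(\sigma_{k-1}^2+K)\delta^{-4}\}. \tag{8}$$

Since the iteration is 1-Lipschitz, (7) follows from Minkowski's inequality.

*Step 4. Estimating $W(b)$.* Estimate $L^{-1/2}\|a_K^*\|_1$ by $L^{-1/2}\sum_j\psi(\hat a_{K,j})$, using Lemma 1(ii) with noise level $\sigma_K$ and accuracy $\delta^2$. Given $a_K^*$, the bias is at most $C\delta^2\sqrt L$ and the standard deviation at most $T\sigma_K$.

Next top up $X_{K+1}-Z\hat a_K$ to a $\sigma$-observation $X=r+\sigma\xi$ of $r=\theta_b-Za_K^*$, with $\sigma^2=\sigma_K^2+CK$. Estimate $\|r\|$ by $(\|X\|^2-n\sigma^2)_+^{1/2}$. The error is at most

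$$2\sigma|r'\xi|/\|r\|+\sigma\big|\|\xi\|^2-n\big|^{1/2},$$

with the first term absent if $r=0$. Its expectation is at most $C\sigma L^{1/4}$. Let $\hat W(b)$ be the first estimate plus $\kappa$ times the second.

Put $x_0=CK\delta^{-4}$ with $C$ large. By (8), if $x\ge\max(x_0,\sigma_{k-1})$ then $\sigma_k\le\exp(x^3)\le\exp(\exp x)$. Hence $\delta^{-2}$, $\sigma_K$ and the $T$ and $\sigma$ of this step all have $\log^*$ at most $2K+2+\log^*x_0\le C'q$, for a constant $C'$. Choose

$$q=\lfloor(\log^*L-2)/C'\rfloor.$$

If $q<1$, the theorem follows from (3). Otherwise all four quantities are at most $\log L$, and (7) gives

$$E|\hat W(b)-W(b)|\le CK\delta^2\sqrt L. \tag{9}$$

*Step 5. The estimator.* Let $\hat\beta$ minimise $\hat W$ over a grid in $\mathcal I$ with mesh at most $\delta F^{-1/2}$ and at most $C/\delta$ points. By (9), the expected maximum of $|\hat W-W|$ over the grid is at most $C2^{-q}\sqrt L$. Compare $\hat\beta$ with the grid point nearest to $\beta$, and use both sides of (6). This gives $\mu E|\hat\beta-\beta|\le C2^{-q}\sqrt L$, which is the claim. Averaging $\hat\beta$ over the added randomness does not increase its error. ∎

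Each step of the path exponentiates the noise level, which is why $\log^*L$ appears. With well-conditioned instruments the path is not needed, and coordinatewise deconvolution gives the familiar logarithmic rate.

**Proposition 2** *Under Assumptions 1 and 2, if $Z'Z\succeq\lambda^2I$ with $\lambda>0$ and $L\ge2$, there is an estimator with error at most $C(F\lambda^2\log L)^{-1/2}$.*

**Proof.** Keep Step 1, and take $W(b)=\mathcal L(\Gamma-b\gamma,b)=L^{-1/2}\|\Gamma-b\gamma\|_1$. Then

$$\mu|b-\beta|/\kappa\le W(b)-W(\beta)\le\mu|b-\beta|/\lambda.$$

Least squares and topping up give a $(C/\lambda)$-observation of $\Gamma-b\gamma$. Apply Lemma 1(ii) with $\delta=C''(\lambda^2\log L)^{-1/2}$, where $C''$ is so large that $T\le L^{1/8}$. If $\delta>1$, use (3) instead. The estimate of $W(b)$ has bias at most $C\delta\sqrt L$ and standard deviation at most $CL^{1/8}\sqrt{\log L}$. Minimise it over a grid in $\mathcal I$ with mesh $\delta\lambda F^{-1/2}$. The grid has $O(\sqrt{\log L})$ points, so the expected maximal error is $O(\delta\sqrt L)$. Conclude as in Step 5. ∎

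## 4 Collinear Instruments

The repeated exponentiation in (8) may look like a defect of the method. We now show that it cannot be avoided.

**Assumption 3** *There are a constant $C_1\ge1$ and an $L\times L$ matrix $H$ such that*

$$\|Z-ZH\|\le(\log L)^{-1/2},\qquad\|H_{SS}\|\le C_1(|S|/L)^{1/4}\quad\text{for all }S\subseteq\{1,\dots,L\}.$$

The first condition says that each instrument is close to a linear combination of the instruments. The second says that these combinations put little weight on any small group.

**Theorem 2** *Let $Z$, $\gamma$ and the errors satisfy Assumptions 1 and 3, and fix $\nu\in(0,1)$. For $L\ge L_0$, even if $\gamma$ is known,*

$$\inf_{\hat\beta}\ \sup_{|\beta|\le1,\ \|\alpha\|_0\le\nu L}E|\hat\beta-\beta|\ \ge\ (\log^*L)^{-C\log^*L}\,\min\{1,\sqrt L/\|\gamma\|\}.$$

*The constants $C$ and $L_0$ depend only on $C_1$, $\nu$ and $\Omega$.*

**Proof.** See Appendix A.1. ∎

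The proof hides the causal effect under layers of direct effects. A small signal can be masked by altering a small share of its coordinates. After normal noise is added, only a random fraction $p$ of the signal's coordinates is in effect visible. With uncorrelated instruments the construction ends there.

With collinear instruments, a masked vector $x$ can be replaced by $Hx$ with little change in the fitted values, and then masked again. A fraction $p$ of the coordinates of $Hx$ says very little about any one coordinate of $x$. Only a fraction $\exp(-p^{-1/4})$ of the inner signal then remains visible. After $\log^*L$ layers, with high probability no coordinate is visible.

Assumptions 2 and 3 can hold together.

**Corollary 1** *Fix $r,\nu\in(0,1)$. Let $G$ be an $\lfloor rL\rfloor\times L$ matrix of independent standard normal variables, and let*

$$Z=\begin{pmatrix}G/(3\sqrt L)\\ \lambda I_L\end{pmatrix},\qquad0\le\lambda\le\frac{1-r}{\sqrt{\log L}}.$$

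*For every fixed $\kappa\ge\kappa_0(r,\nu)$, with probability tending to one over $G$, for all $F\ge1$,*

$$(\log^*L)^{-C\log^*L}\ \le\ \sqrt F\,\mathcal R(Z,F,\kappa,\nu)\ \le\ C\exp(-c\log^*L).$$

*In particular, $\mathcal R(Z,F,\kappa,\nu)=F^{-1/2}\exp\{-(\log^*L)^{1+o(1)}\}$.*

**Proof.** See Appendix A.2. ∎

**Remark 1** With $\lambda=0$ the design consists of independent normal instruments that outnumber the observations. At the largest permitted $\lambda$, the matrix $Z'Z$ is nonsingular with condition number $O(\log L)$. The result is conditional on $Z$, and the least favourable parameters depend on $Z$ through $H$. It makes no claim about the error averaged over $G$ at parameters fixed in advance.

**Remark 2** The power $1/2$ of $\log L$ in Assumption 3 cannot be lowered. If $\lambda$ is of order $(\log L)^{-c}$ with $0<c<1/2$, Assumption 2 still holds in these designs, and Proposition 2 gives an error that falls as a power of $\log L$.

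## 5 The Majority Rule and Exhaustive Search

Suppose that at most $s$ instruments are invalid. An exhaustive search in the manner of Andrews (1999) minimises $\|P_Z(y-db-Za)\|$ over $|b|\le1$ and $\|a\|_0\le s$. The natural condition for this estimator is

$$\|M_{Z_S}Z\gamma\|\ge\mu/\kappa\qquad\text{for all }|S|\le2s. \tag{10}$$

It says that the concentration parameter remains of order $FL$ when any $2s$ instruments are treated as invalid. For orthonormal instruments of equal strength it is the majority rule with a margin.

The minimiser satisfies $\|Z(\Gamma-\hat b\gamma-\hat a)\|\le2U$. Apply $M_{Z_S}$, with $S$ the union of the supports of $\alpha$ and $\hat a$. Under (10) this gives $|\hat b-\beta|\le2\kappa U/\mu$, so the error is $O(F^{-1/2})$, as for the Lasso. Under (10), however, there is no counterpart of Theorem 1.

**Theorem 3** *For every sufficiently large multiple $L$ of $128$, there is a matrix $Z$ of full column rank, with $\|Z\|\le1$, that has the following property. Let $s=L/16$, and let Assumption 1 hold with $\gamma$ proportional to $\iota$. Then (10) holds with $\kappa=40$ and, whether or not $\gamma$ is known,*

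$$cF^{-1/2}\le\inf_{\hat\beta}\ \sup_{|\beta|\le1,\ \|\alpha\|_0\le s}E|\hat\beta-\beta|\le CF^{-1/2}.$$

**Proof.** See Appendix A.3. ∎

Exhaustive search is thus minimax, up to a constant, over the designs that satisfy (10) with these values of $s$ and $\kappa$. In each design of Theorem 3 the median estimator is consistent as $F\to\infty$. For fixed $F$, no estimator is uniformly consistent as $L\to\infty$.

## 6 Conclusions

WFDD observed that the concentration parameter does not determine the difficulty of estimation with invalid instruments. The table shows how large the differences can be under Assumption 1, with a suitable fixed fraction of invalid instruments. The oracle concentration parameter is of order $FL$ in every row.

| Instruments | Minimax error |
|---|---|
| Well conditioned, Assumption 2 (Proposition 2) | $O\{(F\log L)^{-1/2}\}$ |
| Collinear as in Corollary 1, Assumption 2 | $F^{-1/2}\exp\{-(\log^*L)^{1+o(1)}\}$ |
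| The designs of Theorem 3, condition (10) | of order $F^{-1/2}$ |

When the Lasso identifies the effect with a margin, the number of instruments does make up for their weakness. In the collinear designs of Corollary 1 it does so too slowly to be of use. Reducing the error by a large factor $x$ takes a number of instruments given by a tower of exponentials of height $(\log x)^{1+o(1)}$. The estimator of Theorem 1 therefore establishes what is possible and is not a proposal for applied work. The practical conclusion for such designs is that the Lasso's error bound is already almost of the best order. Substantial gains require stronger instruments or further assumptions on the direct effects.

Our bounds differ by a factor $\log\log^*L$ in the exponent, and we have not closed this gap. The upper bound uses normal errors with known covariance, and whether it holds without them is open.

## A Appendix

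In the lower bounds $\gamma$ is fixed. The vector $y-(\Omega_{12}/\Omega_{22})(d-Z\gamma)$ is then a $\tau$-observation of $Z\Gamma$, where $\tau^2=\Omega_{11}-\Omega_{12}^2/\Omega_{22}$. It is independent of $d$, whose law does not involve $(\beta,\alpha)$. We may therefore take this observation as the data. TV denotes total variation distance.

### A.1 Proof of Theorem 2

We first construct a mask for one coordinate. Its characteristic function near zero does not depend on the value being masked, as in the lower bounds of Cai and Jin (2010) and Kotekal and Gao (2024).

**Lemma 2** *There are absolute constants $C_2,C_3\ge1$ such that, for $0<\nu_0\le1/4$, there are probability laws $\Lambda_w$, $w\in\mathbb R$, with the following properties.*

*(i) Each has second moment at most one.*

*(ii) If $|w|\le\nu_0/C_2$, then $\Lambda_w$ has mass $1-\nu_0$ at $w$.*

*(iii) If $\sigma\ge1$ and $\eta\ge C_3\nu_0^{-1}e^{-\sigma^2/8}$, then $\Lambda_w*\phi_\sigma\ge(1-\eta)\,\Lambda_0*\phi_\sigma$ pointwise, for all $w$.*

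**Proof.** The density $f(x)=\frac32(1+|x|)^{-4}$ has second moment one. Fix a real Schwartz function $k$ with $\hat k=1$ on $[-1,1]$. Choose $C_2$ such that $|k(x-w)-k(x)|\le C_2|w|f(x)$ for $|w|\le1$.

For $|w|\le\nu_0/C_2$, let $\Lambda_w$ consist of mass $1-\nu_0$ at $w$ and the density

$$\nu_0f(x)-(1-\nu_0)\{k(x-w)-k(x)\}.$$

This density lies between $0$ and $2\nu_0f$, and has integral $\nu_0$. For other $w$, put $\Lambda_w=\Lambda_0$. Properties (i) and (ii) follow.

For $|w|\le\nu_0/C_2$,

$$(\Lambda_w-\Lambda_0)*\phi_\sigma=(1-\nu_0)\{h(\cdot-w)-h\},\qquad\hat h(t)=\{1-\hat k(t)\}e^{-\sigma^2t^2/2}.$$

As $\hat h$ vanishes on $[-1,1]$, both it and its fourth derivative have $L^1$-norm at most $Ce^{-\sigma^2/4}$. Hence $|h|\le Ce^{-\sigma^2/4}f$, and the same bound holds for $h(\cdot-w)$. Also $f(x+z)\ge f(x)(1+|z|)^{-4}$, so $\Lambda_0*\phi_\sigma\ge c\nu_0\sigma^{-4}f$. The ratio of these two bounds gives (iii). ∎

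The next lemma shows that a noisy linear function of masked values reveals only a few of them. For independent noise this is the reduction of noisy observations to random erasures used by Duc et al. (2014). The point here is that noise is needed only for the revealed coordinates, so the same noise can protect all the others.

**Lemma 3** *Let $X_j\sim\Lambda_{w_j}$, $j\le L$, and $\xi\sim N(0,\Sigma)$ be independent. Let $\sigma\ge1$ and $0<p<1$ satisfy $p^2\ge C_3\nu_0^{-1}e^{-\sigma^2/8}$. Let $B$ be a matrix such that $\Sigma\succeq\sigma^2B_JB_J'$ for every set $J$ of at most $pL+1$ columns. Then the law of $BX+\xi$ equals*

$$\sum_{|J|\le pL}p^{2|J|}(1-p^2)^{L-|J|}\,Q_J(w_J)$$

*plus a non-negative measure of mass at most $p$. Here $Q_J(w_J)$ is a probability law that depends on $w$ only through $w_J$.*

**Proof.** Write $\Lambda_{w_j}=(1-p^2)\Lambda_0+\Delta_j$. By Lemma 2(iii), $\Delta_j*\phi_\sigma$ is non-negative with mass $p^2$. Expand the product law of $X$ over the set $J$ of coordinates at which $\Delta_j$ is chosen.

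If $|J|\le pL$, write $\xi$ as the sum of $\sigma B_J\xi_J^0$, with $\xi_J^0$ standard normal, and an independent $N(0,\Sigma-\sigma^2B_JB_J')$ vector. The first part replaces each $\Delta_j$, $j\in J$, by $\Delta_j*\phi_\sigma$. This gives the stated term.

Group the remaining sets $J$ by their first $\lfloor pL\rfloor+1$ elements, $J_0$ say. Summing within a group restores the probability law $\Lambda_{w_j}$ at every $j>\max J_0$. The only signed factors left are those in $J_0$, and the same decomposition of $\xi$ makes them non-negative. The groups have total mass $P\{\mathrm{Bin}(L,p^2)>pL\}\le p$. ∎

*The two priors.* Let $\ell=\log^*L$, $\nu_0=\nu/(16\ell)$ and $p_1=c_1\nu_0$, where the constant $c_1\le1/C_3$ is small in terms of $C_1$. Define the scales

$$\rho_1=\frac{\tau p_1}2,\qquad\rho_{k+1}=\frac{\nu_0^{3/2}}{3C_1C_2}\,\rho_k.$$

The two hypotheses are $\beta=0$ and

$$\beta=\beta_1=\rho_{\ell+1}\min\{1,\sqrt L/\|\gamma\|\}.$$

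For large $L$ we have $\ell^{-C\ell}\le\rho_{\ell+1}\le1$.

Start from $w_\ell=\beta\gamma$ and work downwards. Given $w_k$, draw the coordinates of $x_k$ independently, with $x_{k,j}/\rho_k\sim\Lambda_{w_{k,j}/\rho_k}$. For $k\ge2$, draw a new $\zeta_k\sim N(0,I_L)$ and put

$$w_{k-1}=Hx_k+\rho_k(I-H)\zeta_k.$$

The direct effects are $\alpha=\sum_{k=1}^\ell(x_k-w_k)$.

As $\|H\|\le C_1$, Lemma 2(i) gives $E\|w_k\|^2\le5C_1^2\rho_{k+1}^2L$ for $k<\ell$. The same bound holds for $k=\ell$ by the choice of $\beta_1$. By Lemma 2(ii) and Markov's inequality,

$$E\|x_k-w_k\|_0\le\nu_0L+\frac{C_2^2E\|w_k\|^2}{\nu_0^2\rho_k^2}\le2\nu_0L.$$

Hence $P(\|\alpha\|_0>\nu L)\le1/8$ under each hypothesis.

*A more informative experiment.* Telescoping gives

$$Z\Gamma=Zx_1+\sum_{k=2}^\ell Z(I-H)(x_k-\rho_k\zeta_k).$$

With new standard normal vectors $\xi_k$, define

$$O_1=Zx_1+\tfrac\tau2\xi_1,\qquad O_k=x_k-\rho_k\zeta_k+\rho_k\sqrt{65\log L}\,\xi_k,\quad k\ge2.$$

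Then $O_1+\sum_{k\ge2}Z(I-H)O_k$ equals $Z\Gamma$ plus independent normal noise. By Assumption 3 its covariance is at most $(\tau^2/4+65\rho_1^2)I\preceq\tau^2I$. The data can thus be generated from $(O_1,\dots,O_\ell)$ by topping up. It suffices to bound the TV $D_0$ between the two laws of this collection.

*Removing the layers.* For $k\ge2$ let

$$p_k=\max\{\exp(-p_{k-1}^{-1/4}),\,1/(2L)\}.$$

For small $c_1$ and large $L$ this sequence does not increase, and $\sum_{k\le\ell}p_k\le2p_1+\ell/(2L)\le1/2$. Without the floor $1/(2L)$, the numbers $z_k=p_k^{-1/4}/8$ would satisfy $z_1\ge e$ and $z_{k+1}=e^{2z_k}/8\ge e^{z_k}$, so that $z_\ell\ge L$. Hence $p_\ell=1/(2L)$.

For $1\le k\le\ell$, let $D_k$ be the maximum over $|S|\le p_kL$ of the TV between the two laws of

$$\big((w_k)_S,\,O_{k+1},\dots,O_\ell\big).$$

For $k=\ell$ this collection is empty, so $D_\ell=0$. We claim that

$$D_{k-1}\le D_k+p_k,\qquad k=1,\dots,\ell. \tag{11}$$

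Condition on $(w_k,O_{k+1},\dots,O_\ell)$. The remaining variables in the definition of $D_{k-1}$, divided by $\rho_k$, have the form $BX+\xi$, with $X=x_k/\rho_k$ and $\xi$ independent normal. Suppose Lemma 3 applies with $p=p_k$. Each term of its sum is generated, by the same kernel under both hypotheses, from a collection in the definition of $D_k$. The remainders contribute at most $p_k$. This gives (11), so it remains to check the conditions of the lemma.

For $k=1$ we have $B=Z$ and $\Sigma=p_1^{-2}I$. Take $\sigma=1/p_1$. Then $C_3\nu_0^{-1}e^{-\sigma^2/8}\le p_1^{-1}\exp\{-1/(8p_1^2)\}\le p_1^2$.

For $k\ge2$, fix $S$ with $|S|\le p_{k-1}L$. The remaining variables are $((w_{k-1})_S,O_k)$, so $B$ stacks the rows $H_{S\cdot}$ on $I_L$. Take

$$\sigma^2=\min\{(16C_1^2)^{-1}(3p_{k-1})^{-1/2},\ 32\log L\},$$

which is at least one for small $c_1$. If $S$ is not empty and $|J|\le p_kL+1$, then $|S\cup J|\le3p_{k-1}L$. Assumption 3 then bounds both $\|H_{SJ}\|$ and $\|H_{SS}\|$ by $1/(4\sigma)$. In particular, $\|(I-H)_{S\cdot}'a\|\ge\|a\|/2$. For $a\in\mathbb R^S$ and $g\in\mathbb R^L$, the quadratic form of $\Sigma$ at $(a,g)$ is

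$$\begin{aligned}\|(I-H)_{S\cdot}'a-g\|^2+65\log L\,\|g\|^2&\ge\tfrac18\|a\|^2+64\log L\,\|g\|^2\\&\ge\sigma^2\|H_{SJ}'a+g_J\|^2.\end{aligned}$$

So $\Sigma\succeq\sigma^2B_JB_J'$. The same holds, without $a$, if $S$ is empty. Finally, $C_3/\nu_0\le1/p_{k-1}\le2L$, and therefore

$$C_3\nu_0^{-1}e^{-\sigma^2/8}\le\max\{p_{k-1}^{-1}\exp(-cp_{k-1}^{-1/2}),\ 2L^{-3}\}\le p_k^2$$

for small $c_1$ and large $L$. This proves (11), and so $D_0\le1/2$.

*Conclusion.* For any estimator, the probabilities of $|\hat\beta-\beta|\ge\beta_1/2$ under the two priors sum to at least $1/2$. Removing the events $\|\alpha\|_0>\nu L$ leaves a sum of at least $1/4$. At some parameter value with $\|\alpha\|_0\le\nu L$ the expected error is therefore at least $\beta_1/16$. The factor $1/16$ is absorbed in $C$. ∎

### A.2 Proof of Corollary 1

Let $m=\lfloor rL\rfloor$. With probability tending to one, $\|G\|\le2\sqrt L$ and hence $\|Z\|\le1$. Theorem 1 then gives the upper bound. For the lower bound we may decrease $\nu$, and we take $\gamma$ to be a positive multiple of $\iota$.

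*Assumption 3.* Let $\Pi$ project onto the null space of $G$, and put $\vartheta=1-m/L\ge1-r$ and $H=I-\Pi/\vartheta$. Then $\|Z-ZH\|=\lambda/\vartheta\le(\log L)^{-1/2}$.

The null space is uniformly distributed. For a fixed unit vector $x$, concentration on the sphere gives $P(|x'\Pi x-\vartheta|>t)\le2e^{-cLt^2}$. There are at most $(eL/k)^k$ sets $S$ of size $k$, and the unit sphere of each $\mathbb R^S$ has a $1/4$-net of at most $9^k$ points. A union bound shows that, with probability tending to one, for all $k\ge1$ and $|S|=k$,

$$\|\Pi_{SS}-\vartheta I\|\le C\{(k/L)\log(eL/k)\}^{1/2}\le C(k/L)^{1/4}.$$

This proves Assumption 3.

*Assumption 2.* We use the following consequence of Foucart and Rauhut (2013, Theorems 6.13 and 4.25). Suppose $\big|\|Bx\|^2-\|x\|^2\big|\le\|x\|^2/2$ whenever $\|x\|_0\le2k$. Then, with absolute constants $C_4$ and $C_5$, for all $z$ and all $x$ with $\|x\|_0\le k$,

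$$\|z-x\|\le C_4k^{-1/2}(\|z\|_1-\|x\|_1)+C_5\|B(z-x)\|. \tag{12}$$

Take $k=\lfloor\nu L\rfloor+1$ and $B=m^{-1/2}G\,[\,I_L\ \ \iota/\sqrt L\,]$. If $\|h\|_0\le2k$, then $\|h+t\iota/\sqrt L\|^2$ is within a factor $1\pm\sqrt{2k/L}$ of $\|h\|^2+t^2$. For $\nu$ small in terms of $r$, chi-squared concentration and the same net argument show that $m^{-1/2}G$ preserves the squared norms of all these vectors within a factor $1\pm1/10$, with probability tending to one. So (12) holds, and also $c\|\gamma\|\le\mu\le\|\gamma\|$.

For $\|\alpha\|_0\le\nu L$, apply (12) with $z=(a,0)$ and $x=(\alpha,(\beta-b)\|\gamma\|)$. Since $\|z\|_1-\|x\|_1\le\|a\|_1-\|\alpha\|_1$, we obtain

$$\|a-\alpha\|+\mu|b-\beta|\le C_6\big\{L^{-1/2}(\|a\|_1-\|\alpha\|_1)+C_7\|Z(\Gamma-b\gamma-a)\|\big\},$$

with positive $C_6$ and $C_7$ bounded in terms of $r$ and $\nu$. The term in braces is non-negative, so (2) holds for all $\kappa\ge\max(1,C_6,C_7)$. Every parameter value in Theorem 2 thus belongs to the class defining $\mathcal R$, and $\sqrt L/\|\gamma\|\ge cF^{-1/2}$. ∎

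### A.3 Proof of Theorem 3

The upper bound was shown in Section 5, given (10). For the design we use a system of parity equations that is locally consistent but far from solvable, as in Grigoriev (2001) and Schoenebeck (2008).

*The parity system.* Let $N=L/128$ and $m=8N=s$. Choose $m$ ordered triples of indices from $\{1,\dots,N\}$. For $x\in\{-1,1\}^N$, let $\chi_i(x)$ be the product of the three entries indexed by triple $i$. The triples and a vector $\omega\in\{-1,1\}^m$ can be chosen such that, for an absolute constant $c_2>0$:

(a) for uniform $x$, every product of between $1$ and $c_2N$ of the $\chi_i(x)$, with distinct $i$, has mean zero;

(b) for every $x$, $\chi_i(x)\ne\omega_i$ for at least $m/4$ values of $i$.

To see this, choose all indices independently and uniformly. A product over $k$ triples has non-zero mean only if its $3k$ indices pair up, which has probability at most $(3k/N)^{3k/2}$. For small $c_2$,

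$$\sum_{1\le k\le c_2N}\binom mk(3k/N)^{3k/2}\le\sum_{k\ge1}(8e\sqrt{27c_2})^k<1.$$

For uniform $\omega$, Hoeffding's inequality shows that (b) fails with probability at most $2^Ne^{-m/8}<1$.

*The design.* The instruments form two parts. Each part has one group of eight instruments for each triple, labelled by $t\in\{-1,1\}^3$. The column with label $t$ in group $i$ has five non-zero entries:

- a $1$ in a *count row* belonging to its group;
- $t_1,t_2,t_3$ in three *position rows* belonging to its group;
- an entry in *parity row* $i$, shared by the two parts, equal to $t_1t_2t_3$ in the first part and $-\omega_it_1t_2t_3$ in the second.

Each row has at most 16 non-zero entries, so this matrix has norm at most $\sqrt{80}$. Within each part, subtract from every position row the average of the position rows that refer to the same index in $\{1,\dots,N\}$. This is an orthogonal projection. Finally, append the rows $I_L/L$. Call the result $\tilde Z$, and put $Z=\tilde Z/9$. Then $Z$ has full column rank and $\|Z\|\le1$.

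The vector $g=\tilde Z\iota/8$ equals one in the count rows and zero in the position and parity rows. Hence $2m\le\|g\|^2\le3m$, and $Z\gamma$ is proportional to $g$.

*Condition (10).* Suppose $\|h\|_0\le2m$ and $\|\tilde Zh-g\|^2\le m'=m/500$. At most $m'$ of the $2m$ groups have no non-zero coefficient, so at most $m'$ have more than one. At most $100m'$ groups have a count row outside $[0.9,1.1]$. All other groups have a single non-zero coefficient, lying in $[0.9,1.1]$.

For each part, take the signs of the averages that were subtracted from the position rows when forming $\tilde Zh$, choosing either sign at zero. This defines $x,x'\in\{-1,1\}^N$. A remaining group whose label disagrees with these signs has a position residual of at least $0.9$, so there are at most $2m'$ such groups.

If both groups of triple $i$ still remain and $\omega_i\ne\chi_i(x)\chi_i(x')$, then parity row $i$ has a residual of at least $1.8$. This happens for at most $m'$ triples. Hence $\omega_i=\chi_i(x)\chi_i(x')$ for all but $104m'<m/4$ values of $i$. This contradicts (b) for the coordinatewise product of $x$ and $x'$. Thus $\|M_{Z_S}g\|^2\ge m/500\ge\|g\|^2/1500$ for $|S|\le2s$, which gives (10).

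*The two priors.* Let $\rho\in(0,1/2)$ be a small constant and let $x$ be uniform. Let $h_1(x)$ and $h_2(x)$ be the indicator vectors that select, in the first and second part respectively, the column of each group whose label agrees with $x$. Each has $s$ non-zero elements. The priors are

$$\beta=0,\quad\alpha=9\tau\rho\,h_1(x)\qquad\text{and}\qquad\beta=\beta_1,\quad\alpha=-9\tau\rho\,h_2(x),$$

where $\beta_1\gamma=9\tau\rho\,\iota/8$. Then $|\beta_1|=\tau\rho\|g\|/\mu\ge\tau\rho(8F)^{-1/2}$, and $|\beta_1|\le1$ for small $\rho$.

Under both priors, $Z\Gamma/\tau$ equals $\rho$ in the count rows of the first part, and zero in the other count rows and in all position rows. The appended rows have norm $O(L^{-1/2})$, and so change the TV by $o(1)$. Parity row $i$ equals $\rho\theta_i$, where $\theta_i=\chi_i(x)$ under the first prior and $\theta_i=\omega_i\chi_i(x)$ under the second.

Let $P_*$ be the law of $Y=\rho\theta+\xi$ when $\theta$ is uniform on $\{-1,1\}^m$ and $\xi$ is standard normal. Under either prior, the density of the parity observations with respect to $P_*$ is $E_\theta\prod_i\{1+\theta_i\tanh(\rho Y_i)\}$. Under $P_*$, the variables $\tanh(\rho Y_i)$ are independent, with mean zero and variance at most $2\rho^2$. By (a), the chi-squared divergence from $P_*$ is at most

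$$\sum_{|S|>c_2N}(2\rho^2)^{|S|}\le2^m(2\rho^2)^{c_2N},$$

which tends to zero if $\rho$ is small enough. The TV between the two laws of the data is therefore at most $1/2$ for large $L$. Every estimator then has expected error at least $|\beta_1|/8$ at some parameter value. ∎
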